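\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}

\title{Can Shared Noise Survive a Metropolis Test?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Centering the Gaussian draws of parallel Langevin chains can remove most of the variance of a posterior-mean estimate. Metropolis correction, which removes the discretization bias, spoils this: rejected draws are missing from the sum. Farell asked whether coupling the decisions can restore the precision while every chain keeps its kernel. We answer this question in high dimension. We couple any $K\ge3$ Metropolis-adjusted Langevin (MALA) chains, each with its exact kernel, using three gradient evaluations per chain and step. For strongly log-concave targets and step sizes up to the optimal-scaling order $d^{-1/3}$, the trace variance relative to independent chains is $O(\Gamma+d^{-1/3})$. Here $\Gamma$ is the curvature parameter that governs the unadjusted sampler. The rejection rate contributes no term, although a constant fraction of the proposals may be rejected. The construction moves each proposal around an ellipse as its acceptance uniform increases, so that the accepted draws can be placed near the vertices of a regular polygon. We prove that the earlier designs cannot achieve this. At the usual acceptance rate, centered proposals for four or more chains lose a constant fraction on a Gaussian target, however the uniforms are coupled. Antithetic pairs can lose order $\sqrt\Gamma$. For an arbitrary Metropolis rule with Gaussian proposals, the accepted draws can be cancelled to leading order exactly when no chain holds more than half of the total acceptance probability.
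\end{abstract}

\section{Introduction}

Suppose that we estimate a posterior mean by averaging $K$ Langevin chains. Each chain needs standard Gaussian draws, but the draws of different chains need not be independent. Farell~\cite{farell} takes independent standard Gaussian vectors $\zeta_1,\dots,\zeta_K$ with average $\bar\zeta$ and drives chain $i$ with
\begin{equation}\label{eq:center}
\xi_i=\sqrt{K/(K-1)}\,(\zeta_i-\bar\zeta).
\end{equation}
These draws sum to zero. Let the potential on $\R^d$ be $m$-strongly convex and $L$-smooth, with $\rho$-Lipschitz Hessian. For the unadjusted Langevin algorithm (ULA), Farell bounds the variance relative to independent chains by a constant times
\begin{equation}\label{eq:Gamma}
\Gamma=\rho^2dL/m^4 .
\end{equation}
This is of order $d/n$ when $m,L,\rho$ grow like the sample size $n$.

Once the variance is this small, the bias of ULA matters, and the usual remedy is a Metropolis test. But a chain moves only when it accepts. If $A_i$ indicates acceptance, the noise that reaches the ensemble mean is
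\[
\Xi=\sum_iA_i\xi_i ,
\]
and one rejection leaves an uncancelled vector of squared length about $d$. In the experiments of~\cite{farell}, a gain of two to three orders of magnitude for ULA became a gain of three to eight for MALA. The retained fraction was close to the rejection rate. That paper ends by asking whether the decisions can be coupled so as to recover the precision without changing the kernels.

We show that they can, provided that the proposals are coupled with them. The test of each chain depends mostly on one direction of its draw, and we give all chains the same coordinate in their respective directions. The acceptance probabilities then agree up to a small error $\eps$. This is not yet enough, because decisions that disagree with probability $\eps$ leak $\eps d$, whereas matching ULA requires $\eps^2d$.

The main idea is to let the proposal depend on the acceptance uniform. As the uniform increases from zero to the acceptance threshold, the proposal travels once around a random ellipse. Any two or more accepting chains can then be spaced evenly around that ellipse. An error $\eps$ in a threshold now turns a draw through an angle of order $\eps$, at cost $\eps^2d$. Every point of the ellipse is standard Gaussian, so each chain still sees a proposal independent of its uniform.

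\paragraph{Contributions.}
Theorem~\ref{thm:main} is the main result. For last-step estimates and for time averages it bounds the variance ratio of this \emph{polygon coupling} by a constant times $\Gamma+\eta L+1/d$, where $\eta$ is the step size, plus a transient. The assumptions on the target are those of the ULA bound in~\cite{farell}. For product targets the factor $d$ in \eqref{eq:Gamma} can be dropped.

Two further results complete the answer. Theorem~\ref{thm:half} determines the smallest possible size of $\Xi$ for any Metropolis rule with Gaussian proposals, up to a dimension-free error. It is the Metropolis analogue of the half-weight criterion, also left open in~\cite{farell}. Theorem~\ref{thm:lower} shows that coupling the uniforms alone does not repair centered proposals or antithetic pairs.

\section{Background}

\subsection{Parallel MALA and the estimates from one run}
Let $\pi\propto e^{-U}$ have mean $\mu$. From $x$, MALA proposes $y=x-\eta\nabla U(x)+\sqrt{2\eta}\,\xi$. It accepts if a uniform variable $V$ is at most $\alpha(x,\xi)=\min\{1,e^{r(x,\xi)}\}$. The log acceptance ratio is $r=w+s$, where
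\begin{equation}\label{eq:r}
w=U(x)-U(y)+\tfrac12(y-x)\cdot\bigl(\nabla U(x)+\nabla U(y)\bigr),\qquad
s=\tfrac\eta4\bigl(|\nabla U(x)|^2-|\nabla U(y)|^2\bigr).
\end{equation}
In high dimension $r$ resembles $\sigma z-\sigma^2/2$ with $z$ standard normal~\cite{rr}. We therefore write
\[
a_\sigma(z)=\min\{1,e^{\sigma z-\sigma^2/2}\},\qquad \bar a=\E a_\sigma(z)=2\Phi(-\sigma/2).
\]

Let $\cF_t$ be the history of the ensemble through step $t$. A coupling is \emph{valid} if, given $\cF_t$, the next pair $(\xi_i,V_i)$ of each chain has law $N(0,I_d)\otimes\mathrm{Unif}(0,1)$. This is the condition used in~\cite{farell}. It preserves the kernel and the path law of every chain. We study the estimates
\[
\bar X_T=\frac1K\sum_iX_T^{(i)},\qquad \widehat\mu_T=\frac1T\sum_{t<T}\bar X_t .
\]
The trace variance of a random vector $Y$ is $\E|Y-\E Y|^2$. For either estimate, $\cR$ denotes its trace variance divided by that for $K$ independent stationary MALA chains with the same step size. We write $\|Y\|_p=(\E|Y|^p)^{1/p}$.

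\subsection{Coupling construction}\label{sec:construct}
A chain that accepts alone has no other draw to cancel against. We first need a way to avoid this event.

\begin{lemma}[Avoiding a lone acceptance]\label{lem:pattern}
For $p_1,\dots,p_k\in[0,1]$ there is a random set $\cJ$ with $\Pr(i\in\cJ)=p_i$ and $\Pr(|\cJ|=1)=(2\max_ip_i-\sum_ip_i)_+$.
\end{lemma}
\begin{proof}
We use systematic sampling~\cite{madow}. Lay arcs of lengths $p_i$ end to end around a circle of circumference $p_{\max}=\max_ip_i$. With probability $1-p_{\max}$ put $\cJ=\emptyset$. Otherwise let $\cJ$ list the arcs covering a uniform point. If $\sum_ip_i\ge2p_{\max}$, every point is covered at least twice. If not, the points covered once have total length $2p_{\max}-\sum_ip_i$.
\end{proof}

Divide the $K\ge3$ chains into fixed groups of three, four or five, and run the groups independently. A group at states $x_1,\dots,x_k$ takes the following step.
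\begin{enumerate}
\item Put $b_i=b(x_i)$, where
\[
b(x)=\sqrt{\eta/2}\,\bigl(\nabla U(x-\eta\nabla U(x))-\nabla U(x)\bigr).
\]
Let $u_i=b_i/|b_i|$, or a fixed unit vector if $b_i=0$.
\item Draw independent $z\sim N(0,1)$ and $\zeta,\zeta'\sim N(0,I_d)$. Define
\[
\omega(\theta)=\zeta\cos\theta+\zeta'\sin\theta,\qquad
\xi_i(\theta)=zu_i+(I-u_iu_i^\top)\,\omega(\theta).
\]
Compute the nominal threshold $a_i=a_{|b_i|}(z)$ and the pilot threshold $p_i=\alpha(x_i,\xi_i(0))$.
\item Draw $\cJ$ from Lemma~\ref{lem:pattern} and an independent uniform $W$. If $i$ is the $j$th member of $\cJ$, put
\[
W_i=(W+j/|\cJ|)\bmod 1,\qquad V_i=p_iW_i .
\]
For $i\notin\cJ$ put $V_i=p_i+(1-p_i)W$.
\item Each chain takes an ordinary MALA step with the uniform $V_i$ and the draw
\[
\xi_i=\xi_i(\theta_i),\qquad\theta_i=2\pi V_i/a_i .
\]
\end{enumerate}
The set $\cJ$ only predicts who will accept. Each chain performs its own test in step 4. With the current gradient cached, a chain needs three gradient evaluations, two evaluations of $U$ and $O(d)$ further work per step. No Hessian or fitted approximation is used.

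\subsection{Related work}
Antithetic couplings of Markov chains were developed by Frigessi, G{\aa}semyr and Rue~\cite{frigessi} and by Craiu and Meng~\cite{craiu}. N\"usken and Pavliotis~\cite{nusken} optimize state-dependent couplings of diffusions. Piponi, Hoffman and Sountsov~\cite{piponi} run Hamiltonian and MALA pairs with opposite noise and a common uniform. They find empirically that disagreeing decisions are a major source of lost correlation, and recommend a high acceptance rate. Farell~\cite{farell} gives a leading-order account of the same loss for centered draws.

The closest construction is the gradient common random number coupling of Papp and Sherlock~\cite{papp}. They give two random walk Metropolis chains the same noise coordinate along their gradients, and prove asymptotic optimality results for the contraction of the pair. The common variable $z$ in step 2 is their idea, with the direction adapted to MALA. Theorem~\ref{thm:lower}(b) shows that such a low-rank change to an antithetic pair cannot reach the order $\Gamma$. The Gaussian ellipse is familiar from elliptical slice sampling~\cite{murray}. To our knowledge it is new to tie the position on the ellipse to the acceptance uniform and to cancel the accepted draws in this way.

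Array-RQMC~\cite{lecuyer} instead improves the rate in $K$. For joint Metropolis updates, Du, Dick, Pan and Zhu~\cite{du} obtain a conditional fixed-horizon bound of order $K^{-1-1/(d+2)}$. Our results concern a fixed small $K$, large $d$ and any horizon. Control variates~\cite{mira,alexopoulos} also give large reductions on nearly Gaussian targets. They modify the estimator, whereas the question in~\cite{farell} concerns the plain average.

\section{Marginal invariance and path laws}

The proposal in step 4 is computed from the uniform, and the uniform from a pilot proposal. We must check that this leaves no trace in a single chain.

\begin{proposition}[Marginal invariance]\label{prop:valid}
The polygon coupling is valid for every differentiable $U$ and every step size.
\end{proposition}
\begin{proof}
Fix the past and condition on $(z,\zeta,\zeta')$. With probability $p_i$, the variable $V_i$ is uniform on $[0,p_i]$. Otherwise it is uniform on $[p_i,1]$. Hence $V_i$ is uniform on $[0,1]$ and independent of $(z,\zeta,\zeta')$.

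Now condition instead on $(z,V_i)$. This fixes $\theta_i$, while $\zeta,\zeta'$ remain independent standard Gaussian vectors. Thus $\omega(\theta_i)$ is standard Gaussian and independent of $(z,V_i)$. Replacing its coordinate along $u_i$ by $z$ gives a standard Gaussian vector independent of $V_i$.
\end{proof}

\section{Cancellation of the accepted draws}

How small can $\Xi$ be if computation is free? For independent chains $\|\Xi\|_2$ has order $\sqrt d$. At this order, lone acceptances are the only obstruction.

\begin{theorem}[Half-weight criterion for Metropolis decisions]\label{thm:half}
Let $\alpha_1,\dots,\alpha_K:\R^d\to[0,1]$ be measurable and let $A_i=\mathbf1\{V_i\le\alpha_i(\xi_i)\}$. Put $\bar\alpha_i=\E\alpha_i(\xi_i)$ and $q=(2\max_i\bar\alpha_i-\sum_i\bar\alpha_i)_+$. Then, with the infimum over valid couplings,
\[
\sqrt{qd}-\sqrt2\ \le\ \inf\|\Xi\|_2\ \le\ \sqrt{qd}+K .
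\]
\end{theorem}
\begin{proof}
The chain with the largest $\bar\alpha_i$ accepts alone with probability at least $q$. Also $\E(|\xi_i|-\sqrt d)^2\le\E(|\xi_i|^2-d)^2/d=2$. This proves the lower bound.

For the upper bound, draw $\cJ$ from Lemma~\ref{lem:pattern} with $p_i=\bar\alpha_i$. Give its members standard Gaussian vectors $\xi_i^0$, centered within $\cJ$ as in \eqref{eq:center} when $|\cJ|\ge2$. Their sum has $L^2$ norm $\sqrt{qd}$. An accepted draw has density $\alpha_i/\bar\alpha_i$ with respect to $N(0,I_d)$, so its relative entropy is at most $\log(1/\bar\alpha_i)$. Talagrand's inequality~\cite{talagrand} bounds the squared Wasserstein distance to $N(0,I_d)$ by twice the relative entropy. We can therefore move $\xi_i^0$ to an accepted draw $\xi_i$ at mean squared cost at most $2\log(1/\bar\alpha_i)$. Take $V_i$ uniform on $[0,\alpha_i(\xi_i)]$. For $i\notin\cJ$, draw $(\xi_i,V_i)$ from the product law conditioned on rejection. This coupling is valid, and $\|\Xi\|_2\le\sqrt{qd}+\sum_i\sqrt{2\bar\alpha_i\log(1/\bar\alpha_i)}\le\sqrt{qd}+K$.
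\end{proof}

The theorem covers random walk Metropolis, MALA and Hamiltonian Monte Carlo on any target. It also explains our group size. Two chains have $q=|\bar\alpha_1-\bar\alpha_2|$, while three have $q=0$ whenever their acceptance probabilities are within a factor of two.

The coupling in this proof needs the numbers $\bar\alpha_i$ and an optimal transport in $\R^d$. The polygon coupling needs neither. Its error is quadratic in the departure of the log ratios from a common linear form.

\begin{proposition}[Second-order cancellation]\label{prop:step}
Fix the states of a group, and suppose that each $r_i=r(x_i,\cdot)$ is continuously differentiable. For any $\sigma\ge0$ and $\xi\sim N(0,I_d)$ put
\[
\eps_i=\|r_i(\xi)-\sigma u_i\cdot\xi+\sigma^2/2\|_2+\|\nabla r_i(\xi)-\sigma u_i\|_2+\bigl||b_i|-\sigma\bigr|\,(1+|b_i|+\sigma).
\]
Then the polygon coupling satisfies $\E|\Xi|^2\le C\bigl(1+d\sum_i\eps_i^2\bigr)$, with $C$ absolute.
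\end{proposition}
\emph{Proof sketch.} The true threshold for $V_i$ is $a_i(1+O(\eps_i))$. There the proposal has returned to within an angle $O(\eps_i)$ of $\xi_i(0)$. The acceptance probability has slope $O(\eps_i)$ along the ellipse, so the pilot locates the threshold to within $O(\eps_i^2)$. Hence $\cJ$ is the set of accepting chains except with second-order probability. Its members lie within angles $O(\eps_i)$ of the vertices of a regular polygon, on which $\omega$ sums to zero (Appendix~\ref{app:step}).

\section{Non-asymptotic variance of the posterior-mean estimate}

Assume that $mI\preceq\nabla^2U\preceq LI$ with $m>0$, and that $\nabla^2U$ is $\rho$-Lipschitz in operator norm. Put $\kappa=L/m$ and define $\Gamma$ by \eqref{eq:Gamma}. If $U(x)=\sum_jU_j(x_j)$ in some orthonormal basis, we may instead take $\Gamma=\rho^2L/m^4$. The algorithm does not need to know that basis.

\begin{theorem}[Variance ratio under Metropolis correction]\label{thm:main}
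Let $K\ge3$, $\ell>0$ and $0<\eta L\le\ell d^{-1/3}$. Run the polygon coupling with each chain started from $\pi$. The starts may have any dependence within a group, and different groups are independent. Then for all $T\ge1$,
\begin{align*}
\cR(\bar X_T)&\le C\Bigl(\Gamma+\eta L+\frac1d+e^{-c\eta mT}\Bigr),\\
\cR(\widehat\mu_T)&\le C\Bigl(\Gamma+\eta L+\frac1d+\frac1{\eta LT}\Bigr).
\end{align*}
Here $c>0$ depends only on $\ell$, and $C$ depends only on $\ell$ and, polynomially, on $\kappa$.
\end{theorem}
\emph{Proof sketch.} Let $\eps^2$ be of order $\Gamma+\eta L+1/d$. We first show that the log ratio is linear in the draw up to an error $O(\eps)$. A pointwise bound on $w$ loses a factor $\sqrt d$. To avoid this we condition on the midpoint of the move, where $w$ is an odd function of the displacement (Appendix~\ref{app:ratio}). Proposition~\ref{prop:step} then controls the noise in the sum of a group. The drift of the sum is linear and contracting, up to a remainder of relative size $\eps$. For time averages the remainder must also decorrelate. Acceptance can be very small at some states, so we use an $L^{4/3}$ Poincar\'e inequality in place of a spectral gap (Appendix~\ref{app:variance}).

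\medskip
For a well-conditioned Gaussian target, three chains thus reduce the variance by a factor of order at least $d^{1/3}$. This includes the standard Gaussian at the classical acceptance rate $0.574$. When $m,L,\rho$ grow like $n$, the ratio is $O(d/n+d^{-1/3})$. The estimates have no discretization bias.

\begin{remark}[Warm starts]
Suppose that each initial law is at most $M\pi$. The same bounds then hold with $MC$ in place of $C$. Indeed, the proof bounds the mean squared error of a group by sums of expectations of nonnegative functions of one chain's path. Each of these increases by at most the factor $M$.
\end{remark}

\section{Lower bounds for centering and pairing}

Could we keep the earlier proposals and change only the uniforms? Validity allows a chain's uniform to depend on all the other chains' proposals, so there is considerable freedom. It does not suffice.

\begin{theorem}[Coupling the uniforms is not enough]\label{thm:lower}
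Fix $\ell>0$, let $\eta=\ell d^{-1/3}$, and let $d\to\infty$ with $\eta T\to\infty$. Consider any valid couplings in which each chain starts from $\pi$. The following hold for both $\bar X_T$ and $\widehat\mu_T$.
\begin{enumerate}
\item[(a)] Let $U(x)=|x|^2/2$ and fix $K\ge3$. Suppose that, given the past, the draws have the centered law \eqref{eq:center}. Put $\sigma=\sqrt{\ell^3/2}$ and
\[
\beta_0=\min\E\bigl(\Pr(Z>\sigma/2\mid Z')-a_\sigma(Z')\bigr)_+,\qquad
\beta_1=\min\E\bigl(a_\sigma(Z)-a_\sigma(Z')\bigr)_+ ,
\]
with minima over standard bivariate normal laws with correlation at most $1/(K-1)$ in absolute value. Then $\liminf\cR\ge\beta_0/\bar a$. We have $\beta_0>0$ for all $K\ge4$ when $\bar a=0.574$, and for all large $K$ at any $\ell$. If each $V_i$ is uniform given the past and all $K$ draws, then $\liminf\cR\ge\beta_1/\bar a>0$ for every $K\ge3$ and every $\ell$.
\item[(b)] Let $U(x)=\sum_j(x_j^2/4-\rho\sin x_j)$ with $\rho>0$ fixed and sufficiently small. Take $m=1/4$, $L=1$ and $\Gamma=256\rho^2$. Let $K=2$, and suppose that $\xi_1+\xi_2$ always lies in a subspace of bounded dimension determined by the past. Then $\liminf\cR\ge c\sqrt\Gamma$, where $c>0$ depends only on $\ell$.
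\end{enumerate}
\end{theorem}
\emph{Proof sketch.} In (a) the tests read weakly correlated coordinates. With positive probability one proposal must be accepted while another must nearly always be rejected. In (b) acceptance is correlated, at order $\rho$, with an odd cubic statistic of the draw. The statistic has opposite signs in the two chains, so their decisions disagree with probability at least of order $\rho$ (Appendix~\ref{app:lower}).

\medskip
Part (b) includes plain antithetic pairs and the antithetic form of the gradient common random number coupling. On the targets in (a) and (b), and in the same limit, the polygon coupling has ratios $o(1)$ and $O(\Gamma)$.

\section{Limitations and conclusion}

Theorem~\ref{thm:main} is a high-dimensional guarantee. The term $\eta L+1/d$ remains on a Gaussian target, where centered ULA cancels exactly. We have not optimized the constants or run experiments, so we make no claim about the gain in a particular moderate dimension. The theorem concerns trace variance from warm starts, whereas the ULA bound in~\cite{farell} treats each projection from a deterministic start. Both bounds need strong convexity and are useful only for small $\Gamma$. For the average of an arbitrary statistic of a chain's path, we claim only that groups of at most five increase the variance by a factor of at most five. Theorem~\ref{thm:half} applies to Hamiltonian Monte Carlo, but we do not have an efficient construction for it.

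Within this range, rejections need not cost the precision gained by sharing noise. Three exact MALA chains attain the order of the ULA bound, up to $O(d^{-1/3})$, at a constant multiple of the usual cost.

\appendix

\section{Second-order cancellation: proof}\label{app:step}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
Constants in this proof are absolute. Define the $2\pi$-periodic function
\[
f_i(\theta)=\log\alpha(x_i,\xi_i(\theta))-\log a_i,
\]
so that $p_i=a_ie^{f_i(0)}$.

\emph{Step 1 (size and slope).} The vector $\xi_i(0)$ is standard Gaussian with $u_i\cdot\xi_i(0)=z$, and $\min\{0,\cdot\}$ is $1$-Lipschitz. Hence
\begin{equation}\label{eq:pclose}
\|\log p_i-\log a_\sigma(z)\|_2+\|\log a_i-\log a_\sigma(z)\|_2\le\eps_i .
\end{equation}
In particular $\|f_i(0)\|_2\le\eps_i$. For almost every $\theta$,
\[
|f_i'(\theta)|\le g_i(\theta):=\bigl|\nabla r_i(\xi_i(\theta))\cdot(I-u_iu_i^\top)\omega'(\theta)\bigr| .
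\]
The derivative $\omega'(\theta)$ is standard Gaussian and independent of $(z,\omega(\theta))$. The projection kills $\sigma u_i$, so $\|g_i(\theta)\|_2\le\eps_i$. Put
\[
D_i=\max_\theta|f_i(\theta)|,\qquad G_i=\sup_{\theta\ne0}|f_i(\theta)-f_i(0)|/|\theta| .
\]
Then $G_i$ is at most the uncentered Hardy--Littlewood maximal function of $g_i$ at zero. The law of the process $g_i$ is invariant under shifts of $\theta$. Averaging over shifts and applying the $L^2$ maximal inequality on the circle gives $\|G_i\|_2\le C\eps_i$. Since $D_i\le|f_i(0)|+\pi G_i$, also $\|D_i\|_2\le C\eps_i$.

\emph{Step 2 (wrong predictions).} Write $\tau=V_i/a_i$. Chain $i$ accepts when $\log\tau\le f_i(2\pi\tau)$. Up to a null set, it belongs to $\cJ$ when $\log\tau\le f_i(0)$. If exactly one of these events occurs, then $\log\tau$ lies between $f_i(0)$ and $f_i(2\pi\tau)$. On $\{D_i\le1\}$ this implies $|\tau-1|\le2D_i$. By periodicity,
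\[
|\log\tau-f_i(0)|\le|f_i(2\pi(\tau-1))-f_i(0)|\le4\pi D_iG_i .
\]
Thus $|V_i-p_i|\le4\pi eD_iG_i$. The variable $V_i$ is uniform given $(z,\zeta,\zeta')$, so
\[
\Pr\bigl(A_i\ne\mathbf1\{i\in\cJ\}\bigr)\le\Pr(D_i>1)+8\pi e\,\E D_iG_i\le C\eps_i^2 .
\]

\emph{Step 3 (lone acceptances).} Since $k\ge3$, the event $|\cJ|=1$ has conditional probability zero unless $\max_ip_i>2\min_ip_i$. In that case some $|\log p_i-\log a_\sigma(z)|$ exceeds $\frac12\log2$. By \eqref{eq:pclose}, $\Pr(|\cJ|=1)\le C\sum_i\eps_i^2$.

\emph{Step 4 (the sum).} Decompose $\Xi$ as
\[
\sum_iA_i\bigl(\xi_i-\omega(\theta_i)\bigr)+\sum_i\bigl(A_i-\mathbf1\{i\in\cJ\}\bigr)\omega(\theta_i)
+\sum_{i\in\cJ}\bigl(\omega(\theta_i)-\omega(2\pi W_i)\bigr)+\sum_{i\in\cJ}\omega(2\pi W_i).
\]
In the first sum, $\xi_i-\omega(\theta_i)=(z-u_i\cdot\omega(\theta_i))u_i$. Its second moment is $2$ by the proof of Proposition~\ref{prop:valid}. The last sum vanishes unless $|\cJ|=1$, because its angles are equally spaced. In the third sum, $\theta_i=2\pi W_ie^{f_i(0)}$. Both $|\omega|$ and $|\omega'|$ are at most $N=(|\zeta|^2+|\zeta'|^2)^{1/2}$. Each term of the third sum therefore has norm at most $CN\min\{1,|f_i(0)|\}$.

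By Steps 1--3, the last three sums have total norm at most $CNY$, where $0\le Y\le1$ and $\E Y^2\le C\sum_i\eps_i^2$. Finally $N^2$ has mean $2d$ and variance $4d$, and $(N^2-4d)_+\le(N^2-2d)^2/(8d)$. Hence $\E N^2Y^2\le4d\,\E Y^2+\frac12$.
\end{proof}

\section{The log acceptance ratio}\label{app:ratio}

From now on, rescale and translate so that $L=1$ and the mode is zero. Put $\gamma=\rho\sqrt d$ in general and $\gamma=\rho$ for product targets. Then $\gamma^2\le\Gamma$ and $\eta^3d\le\ell^3$. Set
\[
\eps=\gamma+\sqrt\eta+d^{-1/2}.
\]
The symbol $\lesssim$ hides constants that depend on $\ell$ and polynomially on $\kappa$. Cauchy--Schwarz within each group always gives $\cR\le5$ in Theorem~\ref{thm:main}. We may therefore assume that $\eps$ is smaller than the reciprocal of any such constant.

We use two standard facts~\cite{bgl}. If a density on a convex set has a $\tau^{-1}$-strongly convex negative logarithm, then
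\begin{equation}\label{eq:conc}
\|F-\E F\|_p\le C_p\sqrt\tau\,\|\nabla F\|_p\quad(p\ge2),\qquad
\E e^{\lambda(F-\E F)}\le e^{\tau\lambda^2\operatorname{Lip}(F)^2/2}.
\end{equation}

Let $x\sim\pi$ and $\xi\sim N(0,I_d)$ be independent. Write $g=\nabla U(x)$, $\Delta=y-x$, $b=b(x)$, $u=b/|b|$ and $Q=|\xi|^2+|g|^2$. Smoothness gives $U(x-v)\le U(x)-v\cdot g+|v|^2/2$, hence $\E e^{v\cdot g}\le e^{|v|^2/2}$. Averaging over $v\sim N(0,I_d/2)$ gives $\E e^{|g|^2/4}\le2^{d/2}$. Consequently, for each fixed $p$,
\begin{equation}\label{eq:moments}
\E e^{Q/4}\le2^d,\qquad\|g\|_p+\|x\|_p\lesssim\sqrt d,\qquad\|\Delta\|_p\lesssim\sqrt{\eta d}.
\end{equation}
Also $|w|\le|\Delta|^2/2$, so $|w|+|s|\le C\eta Q$ with $C$ absolute. If $n(x,y)$ is the joint density of state and proposal, then $e^r=n(y,x)/n(x,y)$. Thus $\E e^r=1$.

\begin{lemma}[Near-linearity]\label{lem:ratio}
Let $\sigma=\E|b|$. Then $\sigma\le\ell^{3/2}$, $\E e^{\pm2r}\lesssim1$, and
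\[
\|\nabla_\xi r-b\|_8+\bigl\||b|-\sigma\bigr\|_8+\|r-\sigma u\cdot\xi+\sigma^2/2\|_8\lesssim\eps .
\]
\end{lemma}
\begin{proof}
\emph{Step 1 (derivatives).} We have $|b|\le\eta^{3/2}|g|$ and $\|\nabla b\|_{\rm op}\le\eta^{3/2}(1+\rho|g|)$. Since $\E|g|^2=\E\operatorname{tr}\nabla^2U\le d$, the first inequality bounds $\sigma$. The second, with \eqref{eq:conc}, gives $\||b|-\sigma\|_8\lesssim\eta^{3/2}+\rho\le\eps$.

Differentiating \eqref{eq:r} gives
\begin{equation}\label{eq:derivs}
\nabla_yw=\tfrac12\bigl(\nabla^2U(y)\Delta-\nabla U(y)+\nabla U(x)\bigr),\qquad
\nabla_ys=-\tfrac\eta2\nabla^2U(y)\nabla U(y).
\end{equation}
Thus $|\nabla_yw|\le\rho|\Delta|^2/4$. By antisymmetry the same bound holds for the gradient in $x$ at fixed $y$. Moreover $b=-\frac\eta2\sqrt{2\eta}\,\widetilde Hg$, where $\widetilde H$ is the average Hessian between $x$ and $x-\eta g$. Since $\nabla_\xi=\sqrt{2\eta}\,\nabla_y$,
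\begin{equation}\label{eq:grad}
|\nabla_\xi w|\le\rho\sqrt\eta\,|\Delta|^2,\qquad
|\nabla_\xi s-b|\le\eta^{3/2}\bigl(|\Delta|+\rho(|\Delta|+\eta|g|)|g|\bigr).
\end{equation}
Steps 2 and 3 treat general targets. For them \eqref{eq:moments} and \eqref{eq:grad} give $\|\nabla_\xi w\|_8+\|\nabla_\xi s-b\|_8\lesssim\eps$.

\emph{Step 2 (conditioning on the midpoint).} Let $n_\circ(x,y)=\sqrt{n(x,y)n(y,x)}$. This symmetric density has mass at most one, and $n=n_\circ e^{-r/2}$. Use the coordinates $x^\circ=(x+y)/2$ and $\Delta$, and let
\[
\mathcal G=\{|\nabla U(x^\circ)|\le10\sqrt d,\ |\Delta|\le10\sqrt{\eta d}\}\ \supseteq\ \{Q\le16d\}.
\]
Up to a constant,
\[
-\log n_\circ=\frac{U(x^\circ-\Delta/2)+U(x^\circ+\Delta/2)}2+\frac{|F_+|^2+|F_-|^2}{8\eta},\qquad
F_\pm=\Delta\pm\eta\nabla U(x^\circ\mp\Delta/2).
\]
The first term is convex in $\Delta$. The Jacobian of $F_\pm$ is $I-\frac\eta2\nabla^2U(x^\circ\mp\Delta/2)$, which is $\eta\rho/4$-Lipschitz. On $\mathcal G$ we have $|F_\pm|\le C\sqrt{\eta d}$. Almost everywhere on $\mathcal G$, the Hessian of $|F_\pm|^2$ is therefore at least $2((1-\eta/2)^2-C\eta^{3/2}\gamma)I\succeq I$.

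It follows that under $n_\circ\mathbf1_{\mathcal G}$, the law of $\Delta$ given $x^\circ$ is symmetric and $(4\eta)^{-1}$-strongly log-concave on a ball. On this ball $w$ and $s$ are odd in $\Delta$, so they have conditional mean zero. Their Lipschitz constants are at most $C\rho\eta d$ and $C\eta\sqrt d$. By \eqref{eq:conc}, for $|\lambda|\le3$ and with constants depending only on $\ell$,
\[
\int_{\mathcal G}e^{\lambda r}n_\circ\le C,\qquad\int_{\mathcal G}w^{16}n_\circ\le C\gamma^{16}.
\]
Using $n=n_\circ e^{-r/2}$ and Cauchy--Schwarz, we get $\E[e^{\pm2r};\mathcal G]\le C$ and $\E[w^8;\mathcal G]\le C\gamma^8$. Off $\mathcal G$ we have $Q>16d$. For small $\eta$, $e^{2|r|}+w^8\le Ce^{Q/8}$, and \eqref{eq:moments} gives $\E[e^{Q/8};Q>16d]\le e^{-d}$. Therefore $\E e^{\pm2r}\lesssim1$ and $\|w\|_8\lesssim\eps$.

\emph{Step 3 (the gradient term).} Put $\bar s(x)=\E_\xi s$. Applying \eqref{eq:conc} in $\xi$ gives $\|s-b\cdot\xi-\bar s\|_8\lesssim\eps$. At fixed $\xi$,
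\begin{align*}
\nabla_xs&=\tfrac\eta2\bigl(\nabla^2U(x)g-(I-\eta\nabla^2U(x))\nabla^2U(y)\nabla U(y)\bigr)\\
&=-\tfrac\eta2(\nabla^2U(x))^2\Delta+O\bigl((\eta\rho|\Delta|+\eta^2)(|\Delta|+|g|)\bigr).
\end{align*}
Since $\E_\xi\Delta=-\eta g$, we obtain $\|\nabla\bar s\|_8\lesssim\eta^2\sqrt d+\rho\eta^{3/2}d\lesssim\eps$. Now apply \eqref{eq:conc} to $\pi$. Together with Step 2, this gives
\begin{equation}\label{eq:centered-r}
\|r-\E r-b\cdot\xi\|_8\lesssim\eps .
\end{equation}

\emph{Step 4 (product targets).} Here $r=\sum_jr_j$ is a sum of independent one-dimensional log ratios. Use \eqref{eq:moments} and \eqref{eq:grad} in each coordinate. They give $|\partial_{\xi_j}r_j-b_j|\le C\eta^{3/2}\eps(1+Q_j)$, and hence $\|\nabla_\xi r-b\|_8\lesssim\eps$. Also $|r_j(x_j,0)|\le C\eta^2g_j^2$. Integration in $\xi_j$ yields
\[
|r_j-b_j\xi_j|\le C\eta^{3/2}\eps(1+Q_j)^{3/2}.
\]
The Marcinkiewicz--Zygmund inequality now gives \eqref{eq:centered-r}. For $\lambda=\pm2$ we have $e^{\lambda t}\le1+\lambda(e^t-1)+Ct^2e^{2|t|}$. Since $\E e^{r_j}=1$, $\|r_j\|_4\le C\eta^{3/2}$ and $|r_j|\le C\eta Q_j$, this gives $\E e^{\lambda r_j}\le1+C\eta^3$ with $C$ absolute. Multiplying over $j$ bounds $\E e^{\pm2r}$.

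\emph{Step 5 (the mean).} In both cases, Step 1 and \eqref{eq:centered-r} show that $r$ is within $O(\eps)$ of $\E r+\sigma u\cdot\xi$ in $L^8$. Here $u\cdot\xi$ is standard normal, and $\E r\le0$ by Jensen's inequality. Comparing the expectations of the two exponentials gives
\[
|1-e^{\E r+\sigma^2/2}|\lesssim\eps\bigl(\|e^r\|_2+\|e^{\sigma u\cdot\xi}\|_2\bigr)\lesssim\eps .
\]
Hence $|\E r+\sigma^2/2|\lesssim\eps$.
\end{proof}

\section{From one step to the variance ratio}\label{app:variance}

Let $P$ be the MALA kernel, which is self-adjoint on $L^2(\pi)$.

\begin{lemma}[Time averages of one stationary chain]\label{lem:time}
If $h:\R^d\to\R^d$ has mean zero under $\pi$, then
\[
\E\Bigl|\sum_{t<T}h(X_t)\Bigr|^2\lesssim\frac T\eta\|h\|_4^2 .
\]
If $T\ge1/\eta$, then $\E|\sum_{t<T}(X_t-\mu)|^2\ge c\,dT/\eta$ with $c$ absolute. Also $\E|X_0-\mu|^2\ge d$.
\end{lemma}
\begin{proof}
We begin with the usual conductance argument~\cite{dwivedi}, applied to the proposal before the test. For a measurable partition $E_1,E_2,E_3$ of $\R^d$, strong log-concavity gives
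\[
\pi(E_3)\ge c\sqrt m\,\operatorname{dist}(E_1,E_2)\,\pi(E_1)\pi(E_2)
\]
with $c$ absolute~\cite{cousins}. Given a set $E$, let $E_1\subseteq E$ and $E_2\subseteq E^c$ consist of the points whose proposal crosses to the other side with probability below $1/4$. Proposals from points within distance $\sqrt\eta$ are less than $1/2$ apart in total variation. Thus $\operatorname{dist}(E_1,E_2)\ge\sqrt\eta$. Either $E_3$ contains half the mass of $E$ or of $E^c$, or $\pi(E_1)\pi(E_2)\ge\pi(E)\pi(E^c)/4$. In both cases
\[
\Pr(\mathbf1_E(x)\ne\mathbf1_E(y))\ge\pi(E_3)/4\ge\phi\min\{\pi(E),\pi(E^c)\},\qquad\phi=c'\sqrt{\eta/\kappa}\le1 .
\]

Let $f\in L^2(\pi)$ have median zero, and put $\delta f=f(y)-f(x)$. Integrate the last inequality over the level sets of $\operatorname{sign}(f)|f|^{4/3}$ and use H\"older's inequality:
\[
\phi\|f\|_{4/3}^{4/3}\le\tfrac43\,\E\bigl[|\delta f|(|f(x)|+|\delta f|)^{1/3}\bigr]
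\le\tfrac43\|\delta f\|_{4/3}\bigl(\|f\|_{4/3}+\|\delta f\|_{4/3}\bigr)^{1/3}.
\]
Hence $\|f\|_{4/3}\le2\|\delta f\|_{4/3}/\phi$. Every $f\in L^2(\pi)$ therefore satisfies $\|f-\E f\|_{4/3}\le4\|\delta f\|_{4/3}/\phi$. This extends to vector-valued $f$: apply it to $v\cdot f$ and average the $4/3$ power over standard Gaussian $v$. Lemma~\ref{lem:ratio} gives $\E\alpha^{-2}\lesssim1$. Thus
\[
\|f-\E f\|_{4/3}\le\frac4\phi\|\alpha^{-1/2}\|_4\|\alpha^{1/2}\delta f\|_2\lesssim\eta^{-1/2}\langle f,(I-P)f\rangle^{1/2}.
\]

Take $f=((1+\tau)I-P)^{-1}h$ with $\tau>0$. Then $\langle f,(I-P)f\rangle\le\langle h,f\rangle\le\|h\|_4\|f-\E f\|_{4/3}$, so $\langle h,f\rangle\lesssim\|h\|_4^2/\eta$. Let $\nu$ be the spectral measure of $h$ for $P$, summed over coordinates. Letting $\tau\downarrow0$ gives $\int(1-\lambda)^{-1}\nu(d\lambda)\lesssim\|h\|_4^2/\eta$. The upper bound follows because
\[
\E\Bigl|\sum_{t<T}h(X_t)\Bigr|^2=\int\sum_{t,t'<T}\lambda^{|t-t'|}\,\nu(d\lambda),\qquad
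0\le\sum_{t,t'<T}\lambda^{|t-t'|}\le\frac{2T}{1-\lambda}.
\]

For the lower bounds take $h(x)=x-\mu$. Integration by parts gives $d=\E(x-\mu)\cdot g\le\sqrt d\,\|x-\mu\|_2$, so $\nu$ has mass at least $d$. Also $\int(1-\lambda)\,\nu(d\lambda)=\frac12\E|X_1-X_0|^2\le\frac32\eta d$. Therefore $\nu([1-3\eta,1])\ge d/2$. On that interval the double sum is at least $cT/\eta$.
\end{proof}

Take $\sigma$ from Lemma~\ref{lem:ratio}. Then $\bar a=2\Phi(-\sigma/2)$ is bounded below in terms of $\ell$. Put $H=\nabla^2U(0)$ and $B=I-\eta\bar aH$.

\begin{lemma}[Reduction to the accepted draws]\label{lem:reduce}
Consider any valid coupling of $k$ chains, each started from $\pi$. Let $S_t=\sum_i(X_t^{(i)}-\mu)$ and $M_t=S_{t+1}-\E[S_{t+1}\mid\cF_t]$. Let $\Xi_t$ be the sum of the draws accepted in that step. Then
\begin{align}
\|M_t-\sqrt{2\eta}\,\Xi_t\|_2&\lesssim k\eta\sqrt d,\label{eq:M}\\
\Bigl\|S_T-\sum_{t<T}B^{T-1-t}M_t\Bigr\|_2&\lesssim k\sqrt d\,\bigl(\eps+e^{-\eta\bar aT/\kappa}\bigr),\label{eq:last}\\
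\Bigl\|\eta\bar aH\sum_{t<T}S_t-\sum_{t<T}M_t\Bigr\|_2&\lesssim k\sqrt d\,\bigl(\eps\sqrt{\eta T}+1\bigr).\label{eq:avg}
\end{align}
\end{lemma}
\begin{proof}
Write $\bar\alpha(x)=\E_\xi\alpha(x,\xi)$. The mean displacement from $x$ is $-\eta\bar aH(x-\mu)+\eta h(x)$, where
\[
h(x)=(\bar a-\bar\alpha(x))g-\bar a\bigl(g-H(x-\mu)\bigr)+\sqrt{2/\eta}\;\E_\xi[\alpha\xi].
\]
Stationarity gives $\E h=0$. We claim that each term has $L^4$ norm $\lesssim\eps\sqrt d$.

For the first term, Lemma~\ref{lem:ratio} gives $\|\bar\alpha-\bar a\|_8\le\|\alpha-a_\sigma(u\cdot\xi)\|_8\lesssim\eps$. The second is a multiple of $g-Hx$ minus its mean. We have $|g-Hx|\le\rho|x|^2$ in general and $|g-Hx|^2\le\rho^2\sum_jx_j^4$ for product targets. Both give the bound $\gamma\sqrt d$. For the third, Gaussian integration by parts and \eqref{eq:derivs} give
\[
\|\E_\xi[\alpha\xi]\|_4\le\|\nabla_\xi r\|_4\lesssim\sqrt\eta\,(\|\Delta\|_4+\eta\|g\|_4)\lesssim\eta\sqrt d .
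\]
This proves the claim.

The difference $M_t-\sqrt{2\eta}\,\Xi_t$ is the sum over chains of $-\eta(A_i-\bar\alpha)g-\sqrt{2\eta}\,\E_\xi[\alpha\xi]$, evaluated at their states. This gives \eqref{eq:M}. Next,
\[
S_{t+1}=BS_t+\eta\sum_ih(X_t^{(i)})+M_t,\qquad\|B\|_{\rm op}\le1-\eta\bar a/\kappa .
\]
Unrolling the recursion gives \eqref{eq:last}. Summing it shows that the vector in \eqref{eq:avg} equals $S_0-S_T+\eta\sum_i\sum_{t<T}h(X_t^{(i)})$. Apply Lemma~\ref{lem:time} to each chain.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider one group. By Proposition~\ref{prop:valid}, every chain has law $\pi$ at every step. Apply Proposition~\ref{prop:step} given the states, and average over them. Each $\eps_i$ depends on one state only, and Lemma~\ref{lem:ratio} gives $\E\eps_i^2\lesssim\eps^2$. Hence $\E|\Xi_t|^2\lesssim d\eps^2$, and $\E|M_t|^2\lesssim\eta d\eps^2$ by \eqref{eq:M}. The $M_t$ are martingale differences, so \eqref{eq:last} and \eqref{eq:avg} give
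\[
\E|S_T|^2\lesssim d\bigl(\eps^2+e^{-2\eta\bar aT/\kappa}\bigr),\qquad
\E\Bigl|\sum_{t<T}S_t\Bigr|^2\lesssim\frac{dT}\eta\Bigl(\eps^2+\frac1{\eta T}\Bigr).
\]
The variances of the at most $K/3$ groups add. By Lemma~\ref{lem:time}, the corresponding totals for independent chains are at least $Kd$ and, when $T\ge1/\eta$, at least $cKdT/\eta$. For $T<1/\eta$ use $\cR\le5$. Finally $\eps^2\le3(\Gamma+\eta+1/d)$, and undoing the rescaling replaces $\eta$ by $\eta L$.
\end{proof}

\section{Lower bounds: proof}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Here $H=I$, $\eps\to0$ and $\E|b|\to\sqrt{\ell^3/2}$. All $o(1)$ terms below are uniform in the step. Put $z_i=u_i\cdot\xi_i$ and $A_i'=\mathbf1\{V_i\le a_\sigma(z_i)\}$. Validity and Lemma~\ref{lem:ratio} give $\Pr(A_i\ne A_i')=o(1)$.

Condition on the past. For $i\ne j$, the pair $(z_i,z_j)$ is standard bivariate normal with correlation $-u_i\cdot u_j/(K-1)$. Since $z_i>\sigma/2$ forces $A_i'=1$, every Borel set $E$ satisfies
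\[
\Pr(A_i'=1,A_j'=0)\ge\Pr(z_i>\sigma/2,\ z_j\in E)-\E[a_\sigma(z_j);z_j\in E].
\]
The best choice of $E$ makes the right side at least $\beta_0$. If each $V_i$ is uniform given all the draws, the left side is also at least $\E(a_\sigma(z_i)-a_\sigma(z_j))_+\ge\beta_1$. Let $\beta$ be the applicable constant.

We have $\xi_i\cdot\xi_j/d\to-1/(K-1)$ for $i\ne j$ and $|\xi_i|^2/d\to1$, both in $L^1$. Therefore
\[
\frac{\E|\Xi_t|^2}d=\frac1{K-1}\sum_{i\ne j}\E A_i(1-A_j)+o(1)\ge K\beta-o(1).
\]
By \eqref{eq:M}, $\E|M_t|^2\ge2\eta d(K\beta-o(1))$. For independent chains the same calculation gives $2\eta d(K\bar a+o(1))$. Since $B$ is scalar and $\eta T\to\infty$, \eqref{eq:last} and \eqref{eq:avg} give $\liminf\cR\ge\beta/\bar a$ for both estimates.

It remains to check positivity. The expectations defining $\beta_0$ and $\beta_1$ are continuous in the correlation. The second is positive for every nondegenerate pair, so $\beta_1>0$. The first is positive at correlation zero, because $a_\sigma(z)\to0$ as $z\to-\infty$. This covers large $K$. If $\bar a=0.574$, then $1.12<\sigma<1.13$. For correlations at most $1/3$ in absolute value,
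\[
\Pr(Z>\sigma/2\mid Z'=-2)\ge\Phi(-1.31)>0.09>0.06>a_\sigma(-2).
\]
Continuity near $Z'=-2$ gives $\beta_0>0$ for $K\ge4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $Y(\xi)=d^{-1/2}\sum_j(\xi_j^3-3\xi_j)$, where $j$ runs over coordinates.

\emph{Step 1 (opposite signs).} Condition on the past. Let $\Pi$ project onto the given subspace, of dimension at most $k_0$. With $\zeta$ an independent standard Gaussian vector, put $\xi'=(I-\Pi)\xi_1+\Pi\zeta$. Both $(\xi_1,\xi')$ and $(\xi_2,-\xi')$ are jointly Gaussian with cross-covariance $I-\Pi$. Hence
\[
\E Y(\xi_1)Y(\xi')=\frac6d\sum_{j,l}\bigl((I-\Pi)_{jl}\bigr)^3\ge6(1-4k_0/d),
\]
and the same holds for the second pair. Since $Y$ is odd and has variance $6$, we get $\|Y(\xi_1)+Y(\xi_2)\|_2\to0$. Validity now gives
\begin{equation}\label{eq:disagree}
\Pr(A_1\ne A_2)\ge\E[(A_1-A_2)\sin Y(\xi_1)]=2\,\E[\alpha(x,\xi)\sin Y(\xi)]+o(1).
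\end{equation}

\emph{Step 2 (correlation with acceptance).} Taylor expansion of \eqref{eq:r} in one coordinate gives, in $L^4$,
\[
r_j=b_j\xi_j+\tfrac1{12}(2\eta)^{3/2}\rho\cos(x_j)\,\xi_j^3+O(\eta^2).
\]
By Lemma~\ref{lem:ratio}, $\E r$ is bounded, so we may pass to a subsequence on which it converges. Lyapunov's theorem shows that $(r,Y)$ then tends to a Gaussian pair $(r_\infty,Y_\infty)$ with covariance
\[
\chi=\tfrac12(2\ell)^{3/2}\rho\,\E\cos x_j .
\]
As $\rho\to0$, $\E\cos x_j\to e^{-1}$, so $\chi$ is positive and of order $\rho$. For small $\rho$, the mean of $r_\infty$ is bounded. Its variance $v$ is bounded above and away from zero, since $|b_j|$ is comparable to $\eta^{3/2}|g_j|$.

Write $Y_\infty=(\chi/v)(r_\infty-\E r_\infty)+Y'$. Here $Y'$ is centered Gaussian, independent of $r_\infty$, with variance at most $6$. With $\alpha_\infty=\min\{1,e^{r_\infty}\}$,
\[
\E[\alpha_\infty\sin Y_\infty]=\E\cos Y'\cdot\Bigl(\frac\chi v\operatorname{Cov}(\alpha_\infty,r_\infty)+O(\chi^3)\Bigr)\ge c\rho .
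\]
The last step uses $\operatorname{Cov}(\alpha_\infty,r_\infty)=v\,\E[e^{r_\infty};r_\infty<0]$.

\emph{Step 3 (variance).} By \eqref{eq:disagree}, exactly one chain accepts with probability at least $c\rho-o(1)$, uniformly in the step. Thus $\E|\Xi_t|^2\ge d(c\rho-o(1))$. Here $\eps\to\rho$, so Lemma~\ref{lem:reduce} gives
\[
\|S_T\|_2\ge\sqrt d\,\bigl(c\sqrt\rho-C\rho-o(1)\bigr),\qquad
\Bigl\|\sum_{t<T}S_t\Bigr\|_2\ge\sqrt{dT/\eta}\,\bigl(c\sqrt\rho-C\rho-o(1)\bigr).
\]
For independent chains these norms are at most $C\sqrt d$ and $C\sqrt{dT/\eta}$, by \eqref{eq:moments} and Lemma~\ref{lem:time}. For small $\rho$, both ratios therefore have lower limit at least a constant times $\rho=\sqrt\Gamma/16$.
\end{proof}

\end{document}
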